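# Recovery from Packet Loss in Event-based State Estimation: A Dimension Law for Modal Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-based estimator that misses one packet disagrees afterwards with the copy that the sensor uses for its transmit decisions. We ask whether this disagreement dies out without resets when the plant is unstable. We treat plants whose unstable part is a multiple of a $d\times d$ orthogonal matrix and is seen through $d$ outputs, with a scalar observer gain acting on that part only, known inputs, and bounded isotropic noise. For exact state measurements, spherically symmetric noise, and thresholds above an explicit level, the answer depends on $d$ alone. The disagreement diverges exponentially for $d=1$, oscillates unboundedly for $d=2$, vanishes almost surely for $d\ge3$, and vanishes in mean square exactly for $d\ge5$. With measurement noise and stable modes, the critical moment $d-2$ acquires an explicit correction. For almost every gain, we obtain the leading terms, for large thresholds, of all moment growth rates and of the critical packet loss probability. In particular, identical channels that each diverge under individual triggers can recover under a joint trigger.

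**Keywords:** Event-based estimation, packet loss, state observers, moment Lyapunov exponents.

## 1 Introduction

Event-based estimators save communication by letting the sensor run a copy of the receiver's estimator and transmit only when that copy predicts the measurement badly. The scheme relies on the two copies being equal, and one unacknowledged packet loss ends this. In the architecture of Trimpe (2015), the resulting *inter-agent error* is multiplied by the observer matrix $(I-LC)A$ at each transmission, and by the plant matrix $A$ otherwise. To keep it bounded, that report periodically averages all estimates.

For an unstable plant, arbitrary switching between these matrices is unstable. The actual switching, however, comes from a trigger that keeps the sensor's own error bounded using the same two matrices. This suggests the question studied here: *do the transmissions that suffice for the sensor also bring the receiver back?*

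We answer it for *modal observers*, in which a scalar gain moves a $d$-dimensional unstable mode $aU$, with $U$ orthogonal, and leaves the stable modes alone. Every detectable single-output plant with one unstable pole and otherwise stable poles has such an observer. Inputs are known, and the noise is bounded and isotropic. With a large threshold, the sensor transmits just often enough to offset the instability, so that to first order the inter-agent error neither grows nor decays. The outcome is decided by the noise. Let $\sigma$ be the ratio of noise level to threshold.

1. For exact state measurements, spherically symmetric noise, and $\sigma$ below an explicit bound, the $p$-th moment of the error after one loss vanishes if and only if $p<d-2$. Sufficiency holds for every $\sigma$ (Theorem 1).
2. With measurement noise and stable modes, and for almost every gain, the $p$-th moment has growth rate $\frac D2p(p-p^*)\sigma^2+o(\sigma^2)$. The constants $D>0$ and $p^*$ are explicit (Theorem 2).
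3. In the setting of item 2 with independent losses, the critical loss probability for a moment $p<p^*$ is an explicit multiple of $\sigma^2$, to leading order. For $p>p^*$ and small $\sigma$, it is zero (Theorem 3).

### 1.1 Related work

Trimpe (2015) shows by simulation that inter-agent errors can destabilize the distributed estimator. Section 3.6 of that report argues that disturbed communication does not impair stability on a single link, since the receiver does not influence the trigger. This is correct for the sensor's estimate. We show that the receiver's estimate can nevertheless diverge.

The available reset-free guarantees for this architecture allow arbitrary switching. Lemma 1 of Trimpe (2017) therefore requires a stable plant. Muehlebach and Trimpe (2018) cover unstable plants by letting each agent reconstruct the inputs from its own estimate, which replaces $A$ by a stable closed-loop matrix. For shared inputs, they give an example of failure in which a sensor never transmits. We are not aware of a published result that determines the growth rate of the inter-agent error along the switching generated by the trigger. Critical loss probabilities and heavy tails are known for Kalman filters with exogenous arrivals (Sinopoli et al., 2004; Pezzutto et al., 2019), where they depend on the size of the unstable poles. The exponent $d-2$ does not.

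Without noise and for $d=1$, the innovation follows a piecewise linear map that reduces to a circle rotation with zero Lyapunov exponent (see Gardini et al., 2025). Noise is known to change the sign of Lyapunov exponents, and Vorkastner (2016) gives a diffusion in which the number of noisy directions matters. Nakao et al. (2010) derive, by perturbation expansion, the phase drift and diffusion of an oscillator with smooth phase response under weak colored noise. For $d=1$, our coefficients are analogues of theirs. Here the trigger makes the response discontinuous, and its jump contributes at leading order. Controlling this contribution is the main technical step. We also use the martingale approximation of Gordin (1969) and the moment argument of Khas'minskii (1959).

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean. A matrix is stable if its spectral radius is below one. $\mathbb E_k$ is the expectation given the noise history $\mathcal F_k$ up to time $k$, and $\mathcal N_\nu$ is the centered normal density with variance $\nu$. Constants $c,c'>0$ may change from line to line. These constants, and all $O(\cdot)$ and $o(\cdot)$ bounds, are deterministic and uniform in time and in the past. Unless stated otherwise, asymptotics refer to $\sigma\to0$. A quantity is *negligible* if it is $O(\sigma^i)$ for every $i$. We write $\asymp$ for equality up to factors bounded above and away from zero.

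## 2 Preliminaries and Problem Formulation

### 2.1 Estimator and trigger

Consider the system

$$x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y(k)=Cx(k)+w(k).\tag{1}$$

Agent 1 holds the sensor and agent 2 is remote. Both know $u$ and, as in Trimpe (2015), run

$$\begin{aligned}\hat x_i(k|k-1)&=A\hat x_i(k-1)+Bu(k-1),\\ \hat x_i(k)&=\hat x_i(k|k-1)+\gamma_i(k)L\big(y(k)-C\hat x_i(k|k-1)\big).\end{aligned}\tag{2}$$

The sensor's innovation is $r(k)=y(k)-C\hat x_1(k|k-1)$, and its transmit decision is $\gamma(k)=\mathbf 1\{\|r(k)\|\ge\delta\}$. Let $\ell(k)\in\{0,1\}$ indicate a link failure, of which neither agent learns. Then $\gamma_1=\gamma$ and $\gamma_2=\gamma(1-\ell)$, and the inter-agent error $e=\hat x_1-\hat x_2$ obeys

$$e(k)=(I-\gamma_2(k)LC)A\,e(k-1)+\gamma(k)\ell(k)Lr(k).\tag{3}$$

### 2.2 Modal design and noise model

**Assumption 1.** In suitable coordinates,

$$A=\begin{bmatrix}aU&A_{12}\\0&A_{\rm s}\end{bmatrix},\qquad C=\begin{bmatrix}I_d&C_{\rm s}\end{bmatrix},\qquad L=\begin{bmatrix}(1-m)I_d\\0\end{bmatrix},$$

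where $U$ is orthogonal, $a>1$, $0<m<1/a$, and $A_{\rm s}$ is stable or absent.

The matrix $(I-LC)A$ is then stable, with diagonal blocks $amU$ and $A_{\rm s}$.

**Assumption 2.** $(v(k-1),w(k))=\sigma\delta\,\Gamma\eta(k)$ for a fixed matrix $\Gamma$. The vectors $\eta(k)$ are i.i.d. with zero mean, identity covariance, bounded support, and bounded density.

By rescaling, we take $\delta=1$. Small $\sigma$ thus means a large threshold. Split $x(k)-\hat x_1(k|k-1)=(z_{\rm u},z_{\rm s})$ and $v=(v_{\rm u},v_{\rm s})$ into blocks, and put $\tilde w=C_{\rm s}z_{\rm s}+w$. Then $r=z_{\rm u}+\tilde w$ and $z_{\rm s}(k+1)=A_{\rm s}z_{\rm s}(k)+v_{\rm s}(k)$. From (1) and (2),

$$r(k+1)=f(r(k))+\sigma\xi(k+1),\qquad f(r)=\begin{cases}aUr,&\|r\|<1,\\ amUr,&\|r\|\ge1,\end{cases}\tag{4}$$

where $\sigma\xi(k+1)=A_{12}z_{\rm s}(k)+v_{\rm u}(k)+\tilde w(k+1)-aU\tilde w(k)$. The signal $\xi$ is unaffected by the trigger. In steady state,

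$$\xi(k)=\sum_{j\ge0}H_j\eta(k-j),\qquad\|H_j\|\le c\lambda^j\ \text{ for some }\lambda\in(0,1).\tag{5}$$

**Assumption 3** (isotropy). $H_iH_j^{\mathsf T}=\kappa_{ij}U^{i-j}$ for scalars $\kappa_{ij}$, not all zero.

The stationary autocovariance is then $\mathbb E\,\xi(k+j)\xi(k)^{\mathsf T}=\rho_jU^j$, with $\rho_j=\sum_i\kappa_{i+j,i}$. Provided $\xi\not\equiv0$, Assumption 3 holds in each of these cases:

- $d=1$;
- $d$ independent identical copies of a system with $d=1$;
- $A=aU$ and $C=I$, with $v$ and $w$ uncorrelated and their covariances multiples of $I$.

### 2.3 Problem statement

Let $\xi^{\max}=\sum_j\sup\|H_j\eta\|$, with suprema over the support of $\eta$. By (4), the ball of radius $\bar r=\max\{a+\sigma\xi^{\max},\,\sigma\xi^{\max}/(1-am)\}$ is invariant and attracts all trajectories.

We start at a transmission in steady operation. That is, we fix any noise history $\eta(k)$, $k\le0$, in the support, and take $1\le\|r(0)\|\le\bar r$ and $e(-1)=0$. All probabilities are conditional on these data. If

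$$\sigma<\sigma_1:=\min\{m(a-1),\,1/m-a\}/\xi^{\max},$$

then induction in (4) gives

$$m<\|r(k)\|<1/m,\qquad am\le\|f(r(k))\|<a\qquad(k\ge0).\tag{6}$$

The sensor's estimation error is bounded, so the receiver's error differs from $e$ by a bounded term. We seek the long-term behavior of $e$. Sections 3 and 4 treat a *single loss*, meaning $\ell(0)=1$ and $\ell(k)=0$ for $k\ge1$. Section 5 treats persistent losses.

## 3 Key Ideas: Recovery under Spherically Symmetric Noise

### 3.1 Inter-agent error and innovation

After a single loss, (3) and (4) apply the same multipliers $am^{\gamma(k)}$, but only (4) contains noise. We therefore compare the two by defining

$$\Phi(k)=\prod_{i=0}^{k-1}am^{\gamma(i)},\qquad Y(k)=\log\frac{\|r(k)\|}{\Phi(k)}.$$

The multipliers cancel in the increments of $Y$:

$$\Delta(k):=Y(k+1)-Y(k)=\log\frac{\|f(r(k))+\sigma\xi(k+1)\|}{\|f(r(k))\|}.\tag{7}$$

Since $e(0)=Lr(0)$ lies in the unstable block, (3) yields

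$$\|e(k)\|=\frac{1-m}{am}\|r(0)\|\,\Phi(k+1),\qquad \Phi(k)=\|r(k)\|\exp(-Y(k)).\tag{8}$$

Under (6), we thus have $\|e(k)\|\asymp\exp(-Y(k+1))$.

### 3.2 Idealizing assumption

The following assumption is used in this section only.

**Assumption 4.** $H_j=0$ for $j\ge1$, and the law of $\xi(k)$ is invariant under orthogonal maps.

An example is $A=aU$, $C=I$, $w=0$, with $v$ uniform on a ball.

### 3.3 Stability analysis

**Theorem 1.** *Let Assumptions 1–4 hold, and consider a single loss.*

*(i) If $d\ge3$, then for every $\sigma>0$, $e(k)\to0$ exponentially almost surely, and $\mathbb E\|e(k)\|^p\to0$ exponentially for $0<p<d-2$.*

*For $\sigma<\sigma_1$, the following hold as well.*

*(ii) $\mathbb E\|e(k)\|^p\to\infty$ exponentially for $p>\max\{d-2,0\}$.*

*(iii) If $d=1$, then $\|e(k)\|\to\infty$ exponentially almost surely. If $d=2$, then $\liminf\|e(k)\|=0$ and $\limsup\|e(k)\|=\infty$ almost surely.*

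*(iv) If $d\ge3$, then $\mathbb E\|e(k)\|^{d-2}\asymp1$ and $\mathbb P(\sup_k\|e(k)\|\ge t)\asymp t^{2-d}$ for $t\ge1$. The constants depend only on $a$, $m$, and $d$.*

**Proof.** For $z\ne0$, let $Z_z=\|z+\sigma\xi\|/\|z\|$ and $\psi_z(p)=\mathbb EZ_z^{-p}$. By (7),

$$\mathbb E_k\exp(-p\Delta(k))=\psi_{f(r(k))}(p).$$

Since $H_0$ has full row rank, $\xi$ has a density. Hence $r(k)\neq0$ almost surely, and $Z_z$ is not constant.

(i) By Newton's theorem, the mean of $\|\cdot\|^{2-d}$ over a sphere with center $z$ and radius $\varrho$ is $\max\{\|z\|,\varrho\}^{2-d}$. Thus $\psi_z(d-2)\le1$, and strict concavity gives $\psi_z(p)<1$ for $0<p<d-2$. The same bound makes the variables $Z_z^{-p}$ uniformly integrable. Hence $\psi_z(p)$, extended by $\psi_0(p)=0$, is continuous in $z$, and its maximum over $\|z\|\le a\bar r$ is below one. Therefore $\mathbb E\exp(-pY(k))$ decays exponentially. The moment claim follows from (8) and $\|r(k)\|\le\bar r$. Markov's inequality and the Borel–Cantelli lemma give the almost sure claim.

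Now let $\sigma<\sigma_1$. By (6), only the compact range $am\le\|z\|\le a$ occurs, and there $\sigma\|\xi\|<\|z\|$. The mean value property of $\|\cdot\|^{2-d}$, or of $\log\|\cdot\|$ for $d=2$, gives

$$\psi_z(d-2)=1\quad(d\ne2),\qquad\psi_z'(0)=0\quad(d=2).$$

The function $\psi_z$ is strictly convex with $\psi_z(0)=1$. Consequently, $\psi_z(p)-1$ has the sign of $p(p-d+2)$, and $\mathbb E\log Z_z=-\psi_z'(0)$ has the sign of $d-2$. By compactness, these quantities are bounded away from zero, uniformly in $z$, whenever they are nonzero. This proves (ii).

(iii) For $d=1$, we have $\mathbb E_k\Delta(k)\le-c$ for fixed $\sigma$. The strong law for bounded martingale differences gives $\limsup Y(k)/k<0$.

For $d=2$, $Y$ is a martingale with bounded increments whose conditional variances are bounded below. Almost surely, its increments do not tend to zero. When stopped on leaving a half-line, it is bounded on one side and hence converges. So it leaves every half-line almost surely.

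(iv) The process $W(k)=\exp(-(d-2)(Y(k)-Y(0)))$ is a martingale with $W(k+1)\asymp\|e(k)\|^{d-2}$. This gives the first claim. Moreover, $W(k)\to0$ by (i), and $W(k+1)\le(a/m)^{d-2}W(k)$. For $x>1$, optional stopping at the first passage above $x$ yields

$$(m/a)^{d-2}/x\le\mathbb P\big(\sup\nolimits_kW(k)\ge x\big)\le1/x.\qquad\square$$

The role of the dimension has a simple explanation. The quantity $\exp Y(k)$ is the norm of $U^{-k}r(k)/\Phi(k)$, a martingale in $\mathbb R^d$ with spherically symmetric increments. The receiver recovers when this martingale escapes to infinity. As for Brownian motion, this requires three dimensions.

## 4 Recovery with Measurement Noise and Stable Modes

We now drop Assumption 4. The noise $\xi$ is then correlated with earlier transmit decisions, and the mean value argument fails. Assumptions 1–3, the bound $\sigma<\sigma_1$, and Assumption 5 below are in force throughout this section.

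### 4.1 The critical exponent

Let $\alpha=\log a$ and $\beta=-\log m$, so that $0<\alpha<\beta$. Write $\{x\}\in[0,\beta)$ and $[x]\in[-\beta/2,\beta/2)$ for the representatives of $x$ modulo $\beta$.

**Assumption 5** (non-resonance). $\inf_{j\ge1}j^{1+\varepsilon}|[j\alpha]|>0$ for every $\varepsilon>0$.

For each $a$, this holds for Lebesgue-almost every $m$. Let $F$ be $\beta$-periodic, with variation $\operatorname{var}F$ per period. The discrepancy bound and Koksma's inequality (Kuipers and Niederreiter, 1974, Ch. 2, Thms. 3.2 and 5.1) give, uniformly in $x$,

$$\Big|\sum_{i=0}^{s-1}F(x+i\alpha)-\frac s\beta\int_0^\beta F\Big|\le c_\varepsilon s^\varepsilon\operatorname{var}F.\tag{9}$$

With $b_j=m\exp(\{j\alpha\})$ and $K=(1-m)/(2\beta a^2m^2)$, define

$$D=K\Big(\rho_0(1+m)+2\sum_{j\ge1}\rho_j\big(b_j+m/b_j\big)\Big),\qquad p^*=d-2+\frac{4K}{D}\sum_{j\ge1}\rho_jb_j.\tag{10}$$

We will show that, per step and to leading order, $Y$ has drift $Dp^*\sigma^2/2$ and variance $D\sigma^2$. Fix $\varepsilon=10^{-3}$ and the time scales

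$$J=\lfloor\sigma^{-0.48}\rfloor,\quad M'=\lfloor\sigma^{-0.67}\rfloor,\quad M=\lfloor\sigma^{-0.68}\rfloor,\quad T=\lfloor\sigma^{-1.8}\rfloor.$$

### 4.2 Martingale decomposition

Introduce a phase, a direction, and a phase response:

$$\varphi(k)=\log\|r(k)\|,\qquad\theta(k)=\frac{Ur(k)}{\|r(k)\|},\qquad h(x)=\frac{\exp(-\{x\})}{am}.$$

Put $h_j(k)=h(\varphi(k)+j\alpha)$. By (6), $f(r(k))=\theta(k)/h_0(k)$, and $\varphi(k+1)=\varphi(k)+\alpha+\Delta(k)$ modulo $\beta$. The function $h$ jumps upwards by $(1-m)/(am)$ at multiples of $\beta$. Direct integration gives

$$c_j:=\frac1\beta\int_0^\beta h(x)h(x+j\alpha)\,dx=K(b_j+m/b_j).\tag{11}$$

Let $P=I-2\theta\theta^{\mathsf T}$ and $\xi_j(k)=\mathbb E_{k+1}\xi(k+1+j)=O(\lambda^j)$, so that $\xi_0(k)=\xi(k+1)$. Omitting the argument $k$, Taylor expansion yields

$$\begin{aligned}\Delta&=\sigma h_0\theta^{\mathsf T}\xi_0+\tfrac12\sigma^2h_0^2\,\xi_0^{\mathsf T}P\xi_0+O(\sigma^3),\\ \theta(k+1)&=U\big(\theta+\sigma h_0(I-\theta\theta^{\mathsf T})\xi_0\big)+O(\sigma^2).\end{aligned}\tag{12}$$

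In particular, for $0\le i\le s$,

$$\varphi(t+i)=\varphi(t)+i\alpha+O(\sigma s)\ \ (\mathrm{mod}\ \beta),\qquad\theta(t+i)=U^i\theta(t)+O(\sigma s).\tag{13}$$

Define the $\mathcal F_t$-measurable numbers $\mu_i=c\sigma s+c\,\mathbf 1\{|[\varphi(t)+i\alpha]|\le c\sigma s\}$. By (13) and (9), uniformly in $j\geq 0$,

$$|h_j(t+i)-h_{i+j}(t)|\le\mu_{i+j},\qquad\sum_{i=0}^{s-1}\mu_{i+j}=O(\sigma s^2+s^\varepsilon).\tag{14}$$

Let $G_j(k)=h_j(k)U^j\theta(k)$. Along the noise-free continuation from time $k$, this is the weight that (12) gives to $\sigma\xi(k+1+j)$. The integer

$$\iota_j=\lfloor(\varphi+j\alpha+\Delta)/\beta\rfloor-\lfloor(\varphi+j\alpha)/\beta\rfloor$$

lies in $\{-1,0,1\}$ for small $\sigma$. It records whether the current noise moves that continuation across the jump of $h$. We have

$$h(\varphi+j\alpha+\Delta)=h_j(1-\Delta)+\tfrac{1-m}{am}\iota_j+O(\sigma^2+\sigma|\iota_j|).$$

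Together with (12), this gives, uniformly in $j\ge1$,

$$G_{j-1}(k+1)-G_j(k)=U^j\Big(\sigma h_0h_jP\xi_0+\tfrac{1-m}{am}\iota_j\theta\Big)+O(\sigma^2+\sigma|\iota_j|).\tag{15}$$

Next, define

$$\chi(k)=\sum_{j\ge0}G_j(k)^{\mathsf T}\mathbb E_k\xi(k+1+j)=O(1),\qquad g(x,\theta)=\sum_{j\ge0}h(x+j\alpha)H_j^{\mathsf T}U^j\theta,$$

and write $g(k)=g(\varphi(k),\theta(k))$. Since $(\mathbb E_{k+1}-\mathbb E_k)\xi(k+1+j)=H_j\eta(k+1)$,

$$G_0^{\mathsf T}\xi_0+\chi(k+1)-\chi(k)=g(k)^{\mathsf T}\eta(k+1)+\sum_{j\ge1}\big(G_{j-1}(k+1)-G_j(k)\big)^{\mathsf T}\xi_j.$$

Substituting this and (15) into (12), we obtain

$$\Delta(k)=\sigma g(k)^{\mathsf T}\eta(k+1)+\sigma\big(\chi(k)-\chi(k+1)\big)+R(k).\tag{16}$$

The remainder $R(k)$ is $\mathcal F_{k+1}$-measurable. With $Q_j=h_0h_j\,\xi_j^{\mathsf T}U^jP\xi_0$ and $S_j=\iota_j\,\xi_j^{\mathsf T}U^j\theta$, it satisfies

$$R=\sigma^2\Big(\tfrac12Q_0+\sum_{j\ge1}Q_j\Big)+\sigma\,\frac{1-m}{am}\sum_{j\ge1}S_j+O\Big(\sigma^3+\sigma^2\sum_{j\ge1}\lambda^j|\iota_j|\Big),\tag{17}$$

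$$|R|\le c\sigma^2+c\sigma\sum_{j\ge1}\lambda^j|\iota_j|.\tag{18}$$

By Assumption 3,

$$V(x):=\|g(x,\theta)\|^2=\sum_{i,j}\kappa_{ij}h(x+i\alpha)h(x+j\alpha)$$

does not depend on the unit vector $\theta$. It has bounded variation and, by (11), mean $D$. Moreover, $D>0$. Otherwise $g(\cdot,\theta)$ would vanish almost everywhere. Its jump at $-j\alpha$ is $\frac{1-m}{am}H_j^{\mathsf T}U^j\theta$, because $\alpha/\beta$ is irrational, so all $H_j$ would vanish.

### 4.3 Distribution of the phase near the jumps

The term $S_j$ is nonzero only when the phase lies in a window of width $O(\sigma)$. We therefore need equidistribution of the phase at the scale of a single noise increment. The first ingredient is a standard local limit estimate.

**Lemma 1.** *Let $g_0,\dots,g_{s-1}$ be vectors with $\|g_i\|\le c$ and $\sum\|g_i\|^2=Ds+O(\sqrt s)$. As $s\to\infty$, the density of $\sum g_i^{\mathsf T}\eta(i+1)$ is $\mathcal N_{Ds}+O(1/s)$, uniformly.*

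**Proof.** Let $\nu=\sum\|g_i\|^2$. For $|\omega|\le\omega_0$ with $\omega_0$ small, the characteristic function of the sum is $\exp(-\nu\omega^2/2+O(s|\omega|^3))$. It differs from $\exp(-\nu\omega^2/2)$ by $O(s|\omega|^3\exp(-\nu\omega^2/4))$, whose integral is $O(1/s)$.

At least $c's$ of the vectors have norm at least $c'$. Since $\eta$ has a density, the corresponding factors of the characteristic function have moduli uniformly below one for $|\omega|>\omega_0$. They are also bounded in $L^2(d\omega)$ by Plancherel's theorem, because the one-dimensional marginals of $\eta$ have uniformly bounded densities. Applying the Cauchy–Schwarz inequality to two of these factors shows that $|\omega|>\omega_0$ contributes an exponentially small integral. Fourier inversion and $\mathcal N_\nu-\mathcal N_{Ds}=O(1/s)$ finish the proof. $\square$

**Lemma 2.** *For $t\ge0$ and $J\le s\le2M$, let $g_i=g(\varphi(t)+i\alpha,U^i\theta(t))$ and $X=\sum_{i=0}^{s-1}g_i^{\mathsf T}\eta(t+i+1)$. Given $\mathcal F_t$, the density of $X$ is $\mathcal N_{Ds}+O(1/s)$. Outside an event of negligible conditional probability,*

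$$|X|\le\tfrac14\sigma^{-\varepsilon}\sqrt s,\qquad Y(t+s)-Y(t)=\sigma X+O(\sigma^{0.8}).$$

**Proof.** The density estimate follows from Lemma 1 and (9) applied to $V$. The bound on $X$ follows from Hoeffding's inequality.

For each $j$, at most one of any $J$ consecutive times has $\iota_j\ne0$. Otherwise (13) would give $|[i\alpha]|=O(\sigma J)$ for some $1\le i<J$. This contradicts Assumption 5, since $\sigma J=o(J^{-1-\varepsilon})$. By (18), the sum of $|R|$ over $s$ steps is therefore $O(\sigma^2s+\sigma s/J)=O(\sigma^{0.8})$.

By (16), it remains to bound the martingale $\sum_{i<s}(g(t+i)-g_i)^{\mathsf T}\eta(t+i+1)$. By (13) and (14), its increments are bounded by the $\mathcal F_t$-measurable numbers $c\sum_j\lambda^j\mu_{i+j}$. These are $O(1)$, and their squares sum to $O(\sigma M^2)=O(\sigma^{-0.36})$. By Azuma's inequality, the martingale exceeds $\sigma^{-0.2}$ in modulus with probability at most $2\exp(-c\sigma^{-0.04})$. $\square$

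For a process $Z$ and any $t_0\ge0$, write

$$\operatorname{avg}Z=\frac1T\sum_{k=t_0}^{t_0+T-1}\mathbb E_{t_0}Z(k).$$

**Lemma 3.** *Let $F(x,\theta,\xi,\xi')$ be a fixed Lipschitz function of $x\in\mathbb R$, a unit vector $\theta$, and $\|\xi\|,\|\xi'\|\le\xi^{\max}$, which vanishes for $|x|\ge x_{\max}$. Suppose that*

$$\bar F=\mathbb E\int F(x,\theta,\xi(1),\xi(1+j))\,dx,$$

*computed for the stationary process (5), does not depend on $\theta$. Then, uniformly in $0\le j\le J$,*

$$\operatorname{avg}F\big([\varphi(k)+j\alpha]/\sigma,\ \theta(k),\ \xi(k+1),\ \xi(k+1+j)\big)=\sigma\big(\bar F/\beta+o(1)\big).$$

**Proof.** Denote the averaged quantity by $F(k)$. We condition on two earlier times. This widens the window from $\sigma$ to $\sigma\sqrt J$ and then to $\sigma\sqrt M$, at which scale (9) applies.

*Step 1.* Let $t=k-J$ and $x_0=[\varphi(t)+(J+j)\alpha]/\sigma$. We claim that, up to a negligible term,

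$$\mathbb E_tF(k)=\bar F\,\mathcal N_{DJ}(x_0)+O(\sigma^{0.04}J^{-1/2})\,\mathbf 1\{|x_0|\le\sigma^{-\varepsilon}\sqrt J\}.\tag{19}$$

If $|x_0|>\sigma^{-\varepsilon}\sqrt J$, the right side is negligible, and so is the left side by Lemma 2.

Otherwise, for $0\le i<J$, the point $\varphi(t)+i\alpha$ equals $\sigma x_0-(J+j-i)\alpha$ modulo $\beta$. Since $1\le J+j-i\le2J$, its distance from $\beta\mathbb Z$ is at least $cJ^{-1-\varepsilon}$, which is much larger than $\sigma J$. By (13), the true and noise-free phases lie on the same branch of $h$. Thus $G_0(t+i)=G_i(t)+O(\sigma J)$, and (12) gives

$$[\varphi(k)+j\alpha]/\sigma=x_0+\sum_{i=0}^{J-1}G_i(t)^{\mathsf T}\xi(t+i+1)+O(\sigma J^2).$$

Let $J_0=\lceil\sigma^{-\varepsilon}\rceil$. Using (5), split the sum as $X+X'$, where $X$ contains the terms in $\eta(t+1),\dots,\eta(k-J_0)$. Then $X'=O(J_0)$. With $g_i$ as in Lemma 2, the coefficient of $\eta(t+i+1)$ in $X$ is $g_i+O(\lambda^{J-i})$ for $i<J-J_0$, and zero afterwards. By (9) and Lemma 1, $X$ has conditional density $\mathcal N_{DJ}+O(1/J)$.

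In $F(k)$, drop the term $O(\sigma J^2)$ and replace $\theta(k)$ by $U^J\theta(t)$. Also delete from the last two arguments all terms in $\eta(i)$ with $i\le k-J_0$. Each argument changes by $O(\sigma^{0.04})$. Hence $F(k)$ changes by

$$O(\sigma^{0.04})\,\mathbf 1\{|x_0+X+X'|\le x_{\max}+1\},$$

whose expectation is $O(\sigma^{0.04}J^{-1/2})$.

Given $\mathcal F_t$, the variable $X$ is now independent of $X'$ and of the other arguments, so we integrate over it first. For $|x|\le x_{\max}$, its density at $x-x_0-X'$ is $\mathcal N_{DJ}(x_0)+O(J_0/J)$. The deletion changes $\bar F$ only by $O(\lambda^{J_0})$. This proves (19).

*Step 2.* Let $M\le s<M+M'$, $t'=k-J-s$, and $x_1=[\varphi(t')+(s+J+j)\alpha]/\sigma$. We claim that, up to a negligible term,

$$\mathbb E_{t'}F(k)=\bar F\,\mathcal N_{DM}(x_1)+O(\sigma^{0.01}M^{-1/2})\,\mathbf 1\{|x_1|\le\sigma^{-\varepsilon}\sqrt M\}.\tag{20}$$

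Let $X$ now be the variable of Lemma 2 for the $s$ steps from $t'$. If $|x_1|>\sigma^{-\varepsilon}\sqrt M$, that lemma and (19) make both sides negligible.

Otherwise, $x_0=x_1+X+O(\sigma^{0.04}\sqrt J)$ outside a negligible event. Since $\mathcal N_{DJ}'=O(1/J)$, the right side of (19) then equals, up to a negligible term,

$$\bar F\,\mathcal N_{DJ}(x_1+X)+O(\sigma^{0.04}J^{-1/2})\,\mathbf 1\{|x_1+X|\le2\sigma^{-\varepsilon}\sqrt J\}.$$

Integration against the density of $X$ gives $\bar F\mathcal N_{D(s+J)}(x_1)+O(\sigma^{0.04-\varepsilon}M^{-1/2})$. As $s+J=M(1+O(\sigma^{0.01}))$, (20) follows.

*Step 3.* Fix $t'$ and sum (20) over the $M'$ values of $s$. The function $x\mapsto\mathcal N_{DM}([x]/\sigma)$ has variation $O(M^{-1/2})$ and mean $\sigma/\beta$, up to a negligible term. Applying (9) to this function and to the indicator in (20), we find that the sum is

$$M'\sigma\bar F/\beta+O\big(\sigma^{0.01-\varepsilon}M'\sigma+\sigma^{-\varepsilon}M^{-1/2}\big).$$

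The error is $o(M'\sigma)$, because $M'\sigma\asymp\sigma^{0.33}$ and $M^{-1/2}\asymp\sigma^{0.34}$. Disjoint runs of this kind with $t'\ge t_0$ cover the averaging interval except for $O(M)=o(\sigma T)$ times. $\square$

Dominating an indicator by a Lipschitz function in Lemma 3 gives, for fixed $\zeta>0$ and uniformly in $0\le j\le J$,

$$\operatorname{avg}\mathbf 1\{|[\varphi(k)+j\alpha]|\le\zeta\sigma\}\le\sigma(c\zeta+o(1)).\tag{21}$$

**Lemma 4.** *$\operatorname{avg}V(\varphi)=D+o(1)$, $\ \operatorname{avg}|R|=O(\sigma^2)$, and $\operatorname{avg}R=\sigma^2(Dp^*/2+o(1))$.*

**Proof.** By (21), $\operatorname{avg}|\iota_j|=O(\sigma)$ uniformly in $j\le J$. The terms with $j>J$ in (17) and (18) are negligible. This proves the second claim. It also bounds the averaged $j$-th terms of (17), for $j\le J$, by $c\lambda^j\sigma^2$, so we may take limits for each fixed $j$.

*Smooth terms.* Cut the averaging interval into runs of $J$ steps. On a run starting at $t$, replace phases and directions by their noise-free continuations. By (13) and (14), this changes the sums of $V$ and of $Q_j$ by $o(J)$, and it makes all coefficients $\mathcal F_t$-measurable. We have $\operatorname{tr}P=d-2$ and

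$$\mathbb E_t\,\xi_j(t+i)\xi_0(t+i)^{\mathsf T}=\rho_jU^j+O(\lambda^i).$$

Hence (9) and (11) give $\operatorname{avg}V(\varphi)\to D$ and $\operatorname{avg}Q_j\to(d-2)\rho_jc_j$.

*Jump terms.* Fix $j\ge1$. Under the expectation, $\xi_j(k)$ in $S_j$ may be replaced by $\xi(k+1+j)$. Put $x=[\varphi(k)+j\alpha]/\sigma$ and $x'=x+\Delta(k)/\sigma$. Then $\iota_j=\mathsf H(x')-\mathsf H(x)$, where $\mathsf H=\mathbf 1_{[0,\infty)}$.

Replace $\mathsf H$ by the continuous ramp $\mathsf H_\zeta$ that agrees with it outside $[-\zeta,\zeta]$. If $|x'|\le\zeta$, then $x'=[\varphi(k+1)+(j-1)\alpha]/\sigma$. By (21), for $j$ and $j-1$, the replacement changes $\operatorname{avg}S_j$ by at most $\sigma(c\zeta+o(1))$.

The function $h$ is Lipschitz near $-j\alpha$, where its value is $b_j/(am)$. Hence $x'=x+\frac{b_j}{am}\theta^{\mathsf T}\xi_0+O(\sigma)$ for bounded $x$. By (21), dropping the last term costs $O(\sigma^2/\zeta)$. Lemma 3 now applies to

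$$F=\Big(\mathsf H_\zeta\big(x+\tfrac{b_j}{am}\theta^{\mathsf T}\xi\big)-\mathsf H_\zeta(x)\Big)\,\xi'^{\mathsf T}U^j\theta.$$

Here $\int F\,dx=\frac{b_j}{am}(\theta^{\mathsf T}\xi)(\xi'^{\mathsf T}U^j\theta)$, so $\bar F=\rho_jb_j/(am)$. Letting first $\sigma\to0$ and then $\zeta\to0$ gives $\sigma^{-1}\operatorname{avg}S_j\to\rho_jb_j/(am\beta)$.

Inserting these limits in (17), we obtain

$$\sigma^{-2}\operatorname{avg}R\to(d-2)\frac D2+2K\sum_{j\ge1}\rho_jb_j=\frac{Dp^*}2.\qquad\square$$

### 4.4 Stability result

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, consider a single loss, and fix $p>0$. With $D$ and $p^*$ from (10), as $\sigma\to0$,*

$$\limsup_{k\to\infty}\frac1k\log\|e(k)\|=-\frac D2p^*\sigma^2+o(\sigma^2)\quad\text{almost surely},$$

$$\limsup_{k\to\infty}\frac1k\log\mathbb E\|e(k)\|^p=\frac D2p(p-p^*)\sigma^2+o(\sigma^2).$$

*Both statements also hold with $\liminf$.*

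**Proof.** Let $\tau=\sigma^2T\asymp\sigma^{0.2}$. By (16),

$$Z:=Y(t+T)-Y(t)=W+\sum_kR(k)+O(\sigma),\qquad W=\sigma\sum_kg(k)^{\mathsf T}\eta(k+1),$$

where the sums run over $t\le k<t+T$.

Let $\Sigma=\sum_k|R(k)|$. Lemma 4 gives $\mathbb E_t\Sigma\le c\tau$. Together with $|R(k)|=O(\sigma)$, it also gives $\mathbb E_{k+1}\sum_{k'=k}^{t+T-1}|R(k')|\le c\tau$. Expanding $\Sigma^i$ over ordered indices and conditioning successively yields $\mathbb E_t\Sigma^i\le i!(c\tau)^i$.

Azuma's inequality gives $\mathbb E_t|W|^i\le i!(c\sqrt\tau)^i$, and $\mathbb E_tW^2=\tau\operatorname{avg}V(\varphi)$. With Lemma 4 and $\sigma=o(\tau)$, we conclude that

$$\mathbb E_tZ=\tau\big(Dp^*/2+o(1)\big),\qquad\mathbb E_tZ^2=\tau\big(D+o(1)\big),\qquad\mathbb E_t|Z|^i\le i!(c\sqrt\tau)^i.$$

The terms of order three and higher in the exponential series thus sum to $O(\tau^{3/2})$. Uniformly for $p$ in bounded sets,

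$$\mathbb E_t\exp(-pZ)=\exp\Big(\sigma^2T\big(\tfrac D2p(p-p^*)+o(1)\big)\Big).\tag{22}$$

Now fix $\sigma$ and divide time into blocks of length $T$. An incomplete block changes $Y$ by a bounded amount. Iterating (22) and using (8) proves the moment statement. The almost sure statement follows from the formula for $\mathbb E_tZ$ and the strong law for bounded martingale differences. $\square$

For sufficiently large thresholds, the receiver therefore recovers almost surely if $p^*>0$ and diverges if $p^*<0$. Its mean-square disagreement vanishes if $p^*>2$ and diverges if $p^*<2$.

**Remark 1.** Since $\log\Phi(k)=k\alpha-\beta\sum_{i<k}\gamma(i)$, the upper and lower long-run transmission rates are $\alpha/\beta+Dp^*\sigma^2/(2\beta)+o(\sigma^2)$. Divergence thus occurs when the noise lowers the transmission rate below its noise-free value.

## 5 Persistent Packet Loss

Now let the $\ell(k)$, $k\ge0$, be i.i.d. with $\mathbb P(\ell(k)=1)=q\in(0,1)$, independently of the noise. Each loss both injects an error and removes a contraction. Define

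$$q_p=\frac{\beta D\,p\,(p^*-p)}{2\alpha\,(m^{-p}-1)}.$$

**Theorem 3.** *Let Assumptions 1–3 and 5 hold, and fix $p,\zeta>0$. For all sufficiently small $\sigma$:*

*(i) if $q\le(q_p-\zeta)\sigma^2$, then $\sup_k\mathbb E\|e(k)\|^p<\infty$;*

*(ii) if $q\ge(q_p+\zeta)\sigma^2$, then $\mathbb E\|e(k)\|^p\to\infty$ exponentially.*

*In particular, if $p>p^*$ and $\sigma$ is small, the $p$-th moment diverges for every $q\in(0,1)$.*

**Proof.** By (3), the stable block of $e(k)$ is zero, and its unstable block is

$$(1-m)\sum_{t=0}^k\gamma(t)\ell(t)\,\Pi(k,t)\,U^{k-t}r(t),\qquad\Pi(k,t)=\prod_{i=t+1}^kam^{\gamma(i)(1-\ell(i))}.\tag{23}$$

Define $p'$ by $m^{p'}=(1-q)m^p+q$. The decisions $\gamma$ depend on the noise only. Averaging over the losses therefore gives

$$\mathbb E\,\Pi(k,t)^p=a^{(p-p')(k-t)}\,\mathbb E\big(\Phi(k+1)/\Phi(t+1)\big)^{p'}.$$

For $0\le q\le c\sigma^2$, we have $p-p'=q(m^{-p}-1)/\beta+O(\sigma^4)$. By (22) and (6), $\mathbb E\,\Pi(k,t)^p$ is then bounded above and below, uniformly in $t$, by multiples of exponentials in $k-t$ with rates

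$$\frac\alpha\beta(m^{-p}-1)(q-q_p\sigma^2)+o(\sigma^2).$$

In case (i), these rates are negative. The claim follows from (23) by Minkowski's inequality, or by subadditivity if $p<1$.

In case (ii), the rates are positive at $q=\max\{q_p+\zeta,0\}\sigma^2$. Since $\mathbb E\,\Pi(k,0)^p$ is nondecreasing in $q$, it grows exponentially for all larger $q$ too. Changing $\ell(0)$ alone changes (23) by a vector of norm at least $(1-m)\Pi(k,0)$. One of the two resulting values has at least half that norm. Hence

$$\mathbb E\|e(k)\|^p\ge\min\{q,1-q\}\Big(\frac{1-m}2\Big)^p\,\mathbb E\,\Pi(k,0)^p.\qquad\square$$

**Remark 2.** The results apply to $N$ agents on a common bus if $A$, $C$, and $L$ are block diagonal with one block per agent, each block satisfies the assumptions, and all inputs are known. The agents may be coupled arbitrarily through the inputs. Each agent's estimate of its own block is then unaffected by losses, and every other agent is a remote estimator of that block.

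## 6 Illustrative Examples

We evaluate (10) for three systems. Conclusions about recovery refer to gains satisfying Assumption 5 and to sufficiently large thresholds, chosen after all other parameters.

### 6.1 Individual versus joint triggering

Trimpe (2015) allows an agent to trigger its sensors individually or jointly. Consider $d$ independent copies of $x(k)=ax(k-1)+v(k-1)$, $y=x+w$, with independent noises of variances $\sigma^2s_v^2$ and $\sigma^2s_w^2$. Then $\rho_0=s_v^2+(1+a^2)s_w^2$, $\rho_1=-as_w^2$, and all other $\rho_j$ vanish. Since $b_1=am$, a joint Euclidean trigger has

$$p^*=d-2-\frac{4a^2m\,s_w^2}{(1+m)s_v^2+(1-m)(a^2-1)s_w^2}.\tag{24}$$

With individual triggers, each channel has $d=1$ and $p^*\le-1$. One lost packet then makes the remote estimate of that channel diverge.

For $a=1.1$, $m\approx0.4$, and $s_v=s_w$, (24) gives $p^*\approx d-3.27$. Four jointly triggered channels recover almost surely, and six recover in mean square. By Remark 1, each channel transmits at rate $\alpha/\beta\approx0.104$ in either arrangement, up to $O(\sigma^2)$.

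### 6.2 Inverted pendulum

Consider $\ddot\vartheta=\vartheta+\text{torque}$ with an angle sensor, sampled with a zero-order hold at period $\alpha$, and with i.i.d. torque disturbances. The transfer function is proportional to $(z+1)/((z-a)(z-1/a))$. By (4), the filter generating $\xi$ is obtained by multiplying it by $1-a/z$. Up to a common factor, this gives $\rho_0=2$ and $\rho_j=(1+a)a^{-j}$.

As $\alpha\to0$ with $m$ fixed, convergence of Riemann sums yields

$$\alpha\sum_{j\ge1}\rho_jb_j\to\frac{2m\beta}{1-m},\qquad\alpha\sum_{j\ge1}\rho_j\frac m{b_j}\to\frac{2m\sinh\beta}{1-m},\qquad p^*\to\frac{\beta-\sinh\beta}{\beta+\sinh\beta}<0.$$

With fast sampling, one lost packet thus makes the remote estimate diverge. Independent white sensor noise does not change this, because $Dp^*$ is linear in $(\rho_j)$ and its contribution is negative by (24).

### 6.3 A lightly damped stable mode

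The correction to $d-2$ can have either sign. Let a measured scalar unstable state be driven by one coordinate of a stable planar rotation, which is itself driven by isotropic noise. Give the rotation damping factor $\exp(-\nu)$ and angle $\omega\alpha+\nu\varsigma$, where $\omega=2\pi/\beta$ and $\varsigma\in\mathbb R$. Up to a common factor,

$$\rho_j=\exp(-\nu j)\cos\big(j(\omega\alpha+\nu\varsigma)\big).$$

For $\beta$-periodic $F$ of bounded variation, (9) and summation by parts give, as $\nu\to0$,

$$\nu\sum_{j\ge1}\rho_jF(j\alpha)\to\operatorname{Re}\Big(\frac1{(1-\mathrm i\varsigma)\beta}\int_0^\beta F(x)\exp(\mathrm i\omega x)\,dx\Big).$$

For $F=m\exp(\{x\})$ and $F=\exp(-\{x\})$, the limits are the same positive multiple of $1+\varsigma\omega$ and $1-\varsigma\omega$, respectively. Hence $p^*\to\varsigma\omega$. Even for $d=1$, a stable resonance slightly above the transmission frequency can therefore produce recovery in any prescribed moment.

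## 7 Concluding Remarks

For modal observers at large thresholds, recovery from packet loss is governed by one number, $p^*$. It equals $d-2$ plus a term determined by the autocovariance of the noise in the innovation. When $p^*<0$, a single loss causes divergence, so an additional mechanism such as the averaging of Trimpe (2015) is necessary. When $p^*>2$, the unmodified estimator is mean-square stable under independent losses, but only up to a loss probability of order $\sigma^2$.

The analysis relies on the unstable mode being scaled equally in all directions. It does not cover gains that also move stable modes, several sensors acting on one mode, or unbounded noise. Theorems 2 and 3 give no explicit threshold beyond which their conclusions hold, and they leave open the resonant gains and the boundary cases $p^*=0$ and $p=p^*$.

## References

L. Gardini, D. Radi, N. Schmitt, I. Sushko, and F. Westerhoff. Dynamics of 1D discontinuous maps with multiple partitions and linear functions having the same fixed point. An application to financial market modeling. arXiv:2503.20449, 2025.

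M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4:309–318, 1959.

L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

M. Muehlebach and S. Trimpe. Distributed event-based state estimation for networked systems: An LMI approach. *IEEE Transactions on Automatic Control*, 63(1):269–276, 2018. Extended version: arXiv:1707.01659.

H. Nakao, J. Teramae, D. S. Goldobin, and Y. Kuramoto. Effective long-time phase dynamics of limit-cycle oscillators driven by weak colored noise. *Chaos*, 20:033126, 2010. arXiv:1005.4765.

M. Pezzutto, L. Schenato, and S. Dey. Heavy-tails in Kalman filtering with packet losses. *European Journal of Control*, 50:62–71, 2019.

B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control*, 49(9):1453–1464, 2004.

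S. Trimpe. Distributed event-based state estimation. Technical report, arXiv:1511.05223, 2015.

S. Trimpe. Event-based state estimation: An emulation-based approach. *IET Control Theory & Applications*, 11(11):1684–1693, 2017. arXiv:1703.08342.

I. Vorkastner. Noise dependent synchronization of a degenerate SDE. arXiv:1607.01627, 2016.
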